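\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Hidden Convexity of Three Quadratic Forms: A Short Proof]
{A Short Proof of the Hidden Convexity Theorem for Three Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tuan and Huy recently determined when the joint range of three real quadratic
forms becomes convex after the nonnegative orthant is added to it. Their proof
analyzes the extreme points of an auxiliary semidefinite program. We prove the
full theorem by a short direct argument. Sufficiency comes from one linear
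relation among four vectors of $\R^3$ and the square root of one complex number.
Necessity comes from the fact that a convex cone other than the whole space lies
in a half-space. The argument also gives a sharper form of their rank-one
reduction.
\end{abstract}

\keywords{Hidden convexity, Quadratic forms, Upper image, Rank-one reduction}
\subjclass[2020]{90C20, 15A63, 52A20}

\maketitle

\section{Introduction}

Many duality results in nonconvex quadratic optimization are proved by
separating a point from a set of values of a quadratic mapping; see the survey
\cite{PolikTerlaky2007}. For systems of inequalities given by quadratic functions
$f_1,\ldots,f_m$ on $\R^n$, the set that has to be convex is the \emph{upper image}
$$
\{(f_1(x),\ldots,f_m(x)):\ x\in\R^n\}+\R^m_+ .
$$
Together with Slater's condition, its convexity validates the S-procedure
\cite[Theorem~1]{LaraUrruty2022}.

For homogeneous forms there are two classical results, both on the joint range
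itself. Dines \cite{Dines1941} proved that it is convex when $m=2$. Polyak
\cite[Theorem~2.1]{Polyak1998}, building on Brickman \cite{Brickman1961}, proved
the same for $m=3$, provided that $n\ge3$ and some linear combination of the forms
is positive definite. The upper image $S$ of three arbitrary forms was treated by
Tuan and Huy \cite[Theorem~2]{TuanHuy2026}. They showed that $S$ is convex exactly
when some nontrivial nonnegative combination of the forms is positive
semidefinite or all three forms are negative at some point.

The difficult part is the sufficiency of the first condition. In
\cite[Lemma~1]{TuanHuy2026} it is obtained by minimizing the trace over a set of
positive semidefinite matrices and choosing an extreme minimizer. The rank of this
minimizer is bounded by a perturbation argument of Barvinok--Pataki type
\cite{Barvinok1995,Pataki1998}, and the remaining case of rank two is settled with
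a dual basis.

Closely related results concern the exactness of relaxations of homogeneous
problems with two constraints \cite{Polyak1998,YeZhang2003}. In this direction,
Peregudin \cite[Proposition~3.2]{Peregudin2026} used the Barvinok--Pataki bound and
a regularization to show that the infimum of a positive semidefinite form is a
convex function of the prescribed values of two other forms. A statement about
infima does not by itself decide which boundary points belong to $S$, and $S$ need
not be closed; see Example~\ref{ex_nonclosed}. The same issue arises if one
perturbs the forms in order to apply Polyak's theorem.

The purpose of this paper is to prove the theorem of Tuan and Huy, for every $n$
and without taking closures, by a direct computation. Write $F=(f_1,f_2,f_3)$ and
$e=(1,1,1)$. Under the first condition, Lemma~\ref{lem_sum} solves
$$
F(x)+F(y)=F(z)+\sigma e,\qquad \sigma\ge0,
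$$
explicitly for $z$ and $\sigma$. It uses no auxiliary optimization problem,
compactness, extreme points, rank bound or spectral decomposition, and none of the
results quoted above.

Two ingredients are borrowed. Restricting the forms to the span of two vectors,
where they map a circle onto an ellipse, is the classical device behind convexity
theorems of Toeplitz--Hausdorff type; compare \cite{Dines1941,Brickman1961}. Using
the semidefinite combination to determine a sign is taken from the last step of
\cite[Lemma~1]{TuanHuy2026}; see Remark~\ref{rem_compare}. The simplification is to
write down one linear relation between $e$ and the three vectors that describe the
ellipse. This relation covers degenerate and nondegenerate configurations
together.

Section~2 records the two elementary facts that we need. Section~3 contains the
proof, followed by two examples. Section~4 derives some further consequences of
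the lemma, and Section~5 comments on the scope of the method.

\section{Preliminaries}

Throughout, $A_1,A_2,A_3$ are real symmetric $n\times n$ matrices,
$\langle\cdot,\cdot\rangle$ is the standard inner product, and $M\succeq0$ means
that the symmetric matrix $M$ is positive semidefinite. We put
\begin{equation}\label{eq_def}
f_i(x):=\tfrac12x^\top A_ix,\qquad F:=(f_1,f_2,f_3),\qquad S:=F(\R^n)+\R^3_+ .
\end{equation}
Thus $\sum_i\lambda_iA_i\succeq0$ says precisely that
$\langle\lambda,F(x)\rangle\ge0$ for all $x$. Since $\tau F(x)=F(\sqrt\tau\,x)$ for
$\tau\ge0$, the set $S$ is a cone. It is therefore convex as soon as it is closed
under addition. It contains both $F(\R^n)$ and $\R^3_+$.

\medskip
The first fact is an identity. Given $x,y\in\R^n$, define three vectors of $\R^3$ by
\begin{equation}\label{eq_cuv}
c:=F(x)+F(y),\qquad u:=F(x)-F(y),\qquad v:=(x^\top A_iy)_{i=1,2,3}.
\end{equation}
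For $p,q\in\R$ we have $F(px+qy)=p^2F(x)+q^2F(y)+pq\,v$, that is,
\begin{equation}\label{eq_identity}
2F(px+qy)=(p^2+q^2)\,c+(p^2-q^2)\,u+2pq\,v .
\end{equation}

\medskip
The second fact is the separation theorem for cones
\cite[Corollary~11.7.3]{Rockafellar1970}: if $C\ne\R^3$ is a convex cone in $\R^3$,
closed or not, then there is $\lambda\ne0$ with $\langle\lambda,w\rangle\ge0$ for
all $w\in C$. It is needed only for necessity.

\section{Convexity of the Upper Image}

The following lemma shows that the joint range is closed under addition, up to a
correction along one fixed ray.

\begin{lemma}\label{lem_sum}
Let $\lambda,e\in\R^3$ satisfy $\sum_i\lambda_iA_i\succeq0$ and
$\langle\lambda,e\rangle>0$. For any $x,y\in\R^n$ there are $z\in\R^n$ and
$\sigma\ge0$ with
$$
F(x)+F(y)=F(z)+\sigma e .
$$
\end{lemma}

\begin{proof}
Let $c,u,v$ be as in \eqref{eq_cuv}. The four vectors $u,v,e,c$ of $\R^3$ are
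linearly dependent, so
\begin{equation}\label{eq_relation}
au+bv+se=tc\qquad\text{for some }(a,b,s,t)\in\R^4\setminus\{0\}.
\end{equation}
Changing all four signs if necessary, we may assume that either $s>0$, or $s=0$ and
$t\ge0$. Let $p+q\sqrt{-1}$, with $p,q\in\R$, be a square root of $a+b\sqrt{-1}$,
so that $p^2-q^2=a$ and $2pq=b$. Then \eqref{eq_identity} and \eqref{eq_relation}
give
\begin{equation}\label{eq_key}
\kappa c=2F(px+qy)+se,\qquad\text{where }\kappa:=p^2+q^2+t .
\end{equation}
We claim that $\kappa>0$. If $s=0$, this holds because $t\ge0$ and $(p,q,t)\ne0$.
If $s>0$, it holds because \eqref{eq_key} yields
$\kappa\langle\lambda,c\rangle\ge s\langle\lambda,e\rangle>0$, while
$\langle\lambda,c\rangle\ge0$. Dividing \eqref{eq_key} by $\kappa$ gives the
assertion with $z:=\sqrt{2/\kappa}\,(px+qy)$ and $\sigma:=s/\kappa$.
\end{proof}

The characterization now follows quickly.

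\begin{theorem}[{Tuan and Huy \cite[Theorem~2]{TuanHuy2026}}]\label{thm_main}
For the set $S$ in \eqref{eq_def} to be convex, it is necessary and sufficient that
one of the following be true:
\begin{enumerate}
\item[(i)] $\lambda_1A_1+\lambda_2A_2+\lambda_3A_3\succeq0$ for some
$\lambda\in\R^3_+\setminus\{0\}$;
\item[(ii)] some $d\in\R^n$ satisfies $d^\top A_id<0$ for $i=1,2,3$.
\end{enumerate}
The two conditions never hold together, and \textnormal{(ii)} implies $S=\R^3$.
\end{theorem}

\begin{proof}
Put $e:=(1,1,1)$.

Assume (i). Then $\langle\lambda,e\rangle>0$, so Lemma~\ref{lem_sum} gives
$F(\R^n)+F(\R^n)\subset S$. Adding $\R^3_+$ to both sides, we get $S+S\subset S$.
Hence the cone $S$ is convex.

Assume (ii). For any $w\in\R^3$, the vector $w-F(\tau d)=w-\tau^2F(d)$ lies in
$\R^3_+$ when $\tau$ is large. Hence $S=\R^3$, which is convex. Also
$\langle\lambda,F(d)\rangle<0$ for every $\lambda\in\R^3_+\setminus\{0\}$, so (i)
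fails.

Finally, assume that $S$ is convex and (ii) fails. Then $-e\notin S$, so the
separation theorem gives $\lambda\ne0$ with $\langle\lambda,w\rangle\ge0$ for all
$w\in S$. From $\R^3_+\subset S$ we get $\lambda\in\R^3_+$, and from
$F(\R^n)\subset S$ we get $\sum_i\lambda_iA_i\succeq0$. This is (i).
\end{proof}

\begin{remark}\label{rem_compare}
To compare Lemma~\ref{lem_sum} with the earlier proof, note that $\kappa$ is the
largest eigenvalue of
$$
H:=\begin{pmatrix}t-a&-b\\-b&t+a\end{pmatrix},
\qquad\text{and that}\qquad
I_2-\frac1\kappa H=\frac2\kappa\begin{pmatrix}p^2&pq\\pq&q^2\end{pmatrix}.
$$
So \eqref{eq_key} can be read as one explicit rank-reduction step. It corresponds
to the matrix $I_2-G_1/\gamma$ at the end of the proof of
\cite[Lemma~1]{TuanHuy2026}, where $\gamma>0$ is likewise deduced from $\lambda$.
There $G_1$ belongs to a dual basis, and the preceding extreme-point analysis
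serves to reach a plane on which the three forms are linearly independent.
Relation \eqref{eq_relation} is available for every pair $x,y$, which makes that
analysis unnecessary.
\end{remark}

Our first example carries out the construction and shows that the strict
inequality in Lemma~\ref{lem_sum} is needed.

\begin{example}
On $\R^2$ let $F(\xi)=(\xi_1^2,\ \xi_1\xi_2,\ \xi_2^2)$, and take
$\lambda=(1,0,0)$, $x=(1,0)$ and $y=(0,1)$. Then $v=(0,1,0)$, and $c=(1,0,1)$ is
not a value of $F$. For $e=(1,1,1)$, relation \eqref{eq_relation} reads $-v+e=c$.
It gives $(p,q)=(1,-1)/\sqrt2$ and $\kappa=2$, and indeed
$$
c=F\big(\tfrac1{\sqrt2},-\tfrac1{\sqrt2}\big)+\tfrac12e .
$$
For $e=(0,0,-1)$ we have $\langle\lambda,e\rangle=0$, and the conclusion of the
lemma fails: the equation $c=F(z)+\sigma e$ forces $z_1^2=1$, $z_2=0$ and
$\sigma=-1$.
\end{example}

The second example shows that, under (i), one has to distinguish $S$ from its
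closure.

\begin{example}\label{ex_nonclosed}
On $\R^2$ let $F(\xi)=(\xi_1^2,\ -\xi_1\xi_2,\ 0)$. Condition (i) holds with
$\lambda=(1,0,0)$. The points $F(1/k,k)$ tend to $(0,-1,0)$ as $k\to\infty$. This
limit is not in $S$, because $\xi_1^2\le0$ is incompatible with $\xi_1\xi_2\ge1$.
\end{example}

\section{Applications}

In Lemma~\ref{lem_sum} the entries of $\lambda$ may have any signs, and $e$ may be
a coordinate vector. This yields the rank-one reduction
\cite[Lemma~1]{TuanHuy2026} under a weaker hypothesis, with two of its three
inequalities replaced by equalities.

\begin{proposition}
Suppose that $\sum_i\lambda_iA_i\succeq0$, where $\lambda\in\R^3$ and $\lambda_k>0$
for some index $k$. For each $X\succeq0$ there is $z\in\R^n$ with
$$
z^\top A_kz\le\tr(A_kX)\qquad\text{and}\qquad z^\top A_iz=\tr(A_iX)\quad(i\ne k).
$$
\end{proposition}

\begin{proof}
Write $X=\sum_{j=1}^n x^j(x^j)^\top$, so that $\tr(A_iX)=2\sum_jf_i(x^j)$. Let $e$
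be the $k$th coordinate vector. Applying Lemma~\ref{lem_sum} $n-1$ times gives
$\sum_jF(x^j)=F(z)+\sigma e$ with $\sigma\ge0$. It remains to compare coordinates.
\end{proof}

The same choice of $e$ handles value functions.

\begin{proposition}\label{prop_ray}
If $A_3\succeq0$, then $E:=F(\R^n)+\R_+(0,0,1)$ is a convex cone. Moreover, the
functions
\begin{align*}
\varphi(\alpha,\beta)&:=\inf\{f_3(x):\ f_1(x)=\alpha,\ f_2(x)=\beta\},\\
\psi(\alpha,\beta)&:=\inf\{f_3(x):\ f_1(x)\le\alpha,\ f_2(x)\le\beta\},
\end{align*}
with $\inf\emptyset:=+\infty$, are convex on $\R^2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem_sum} with $\lambda=e=(0,0,1)$, the cone $E$ is closed under
addition. Hence $E$ and $S=E+\R^3_+$ are convex. For every convex set
$C\subset\R^3$, the function
$(\alpha,\beta)\mapsto\inf\{\gamma:(\alpha,\beta,\gamma)\in C\}$ is convex
\cite[Theorem~5.3]{Rockafellar1970}. The choices $C=E$ and $C=S$ give $\varphi$ and
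$\psi$.
\end{proof}

The convexity of $\varphi$ is \cite[Proposition~3.2]{Peregudin2026}, and that of
$\psi$ is \cite[Proposition~4]{TuanHuy2026}. Taking $A_3=0$ in
Proposition~\ref{prop_ray} and projecting $E$ onto the first two coordinates, we
also recover the theorem of Dines.

\section{Concluding remarks}

The characterization of Tuan and Huy has been reduced to the identity
\eqref{eq_identity}, the relation \eqref{eq_relation} and one separation in $\R^3$.
The vector $z$ in Lemma~\ref{lem_sum} lies in the span of $x$ and $y$, so the
proofs of the lemma and of Theorem~\ref{thm_main} apply to quadratic forms on any
real vector space, with no topology.

The number of forms matters only in \eqref{eq_relation}, and it cannot be raised.
The triple $(x_1x_2,\ x_2x_3,\ x_3x_1)$ has a nonconvex upper image $S$
\cite[Example~2]{TuanHuy2026}. After a zero form is appended, the analogue of (i)
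holds with $\lambda=(0,0,0,1)$, but the upper image $S\times\R_+$ is still
nonconvex.

\end{document}
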